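# Dithering Accelerates Iterative Lipschitz Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IterLex algorithm computes the Lex-Minimizer of a partially labeled graph by repeatedly moving each unlabeled vertex to the average of its largest and smallest neighbors. On $n$ vertices it can need order $n^2\log(1/\epsilon)$ rounds to reach error $\epsilon$. This paper shows that adding one sine term to the update reduces the number of rounds to $19n\lceil\log_2(1/\epsilon)\rceil$ on every uniformly weighted graph. The new iteration is deterministic and monotone, stores one value per vertex, and allows any order of updates. If every vertex is within distance $r$ of a label, it needs only $O(r/\epsilon^2)$ rounds, whatever the size of the graph. This bound is optimal in both $r$ and $\epsilon$ among all local algorithms. The results extend to weighted graphs, where a variant depends only polylogarithmically on the edge lengths.

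**Contents**

1. Introduction
2. Properties of the Lex-Minimizer
3. Dithered Iterative Algorithms
4. Related Work
5. Convergence of DitherLex (to High Accuracy)
6. Convergence of DitherLex (on Large Graphs and for Arbitrary Lengths)
7. Lower Bounds
8. Future Directions

## 1. Introduction

Let $G=(V,E,\ell)$ be a connected undirected graph with $n$ vertices and positive edge lengths. Labels $v_0:T\to\mathbb R$ are given on a nonempty set $T\subsetneq V$ of *terminals*. An *extension* is a function on $V$ that agrees with $v_0$ on $T$. The *Lex-Minimizer* $v^*$ is the extension whose edge gradients $|v(x)-v(y)|/\ell(x,y)$, sorted in decreasing order, are lexicographically smallest [KRSS15].

After rescaling, we assume that the labels lie in $[0,1]$ and that the shortest edge has length $1$. We use three further parameters:

- $W$ is the length of the longest edge. The graph is *uniformly weighted* if $W=1$.
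- $L$ is an upper bound on the length of every simple path with no terminal in its interior.
- $r$ is an upper bound on the distance from any vertex to $T$. Note that $r\ge1$.

One can always take $L=r=(n-1)W$.

**IterLex.** On a uniformly weighted graph, IterLex replaces the value at a non-terminal by $(M+m)/2$, where $M$ and $m$ are the largest and smallest neighboring values. Shi [Shi15] proved convergence of this iteration and of a weighted version. He noted that they are much simpler than the algorithms of [KRSS15], though possibly slower, and asked for their rate. The uniform iteration is now known to need about $n^2$ rounds in the worst case [ANP25]. We ask whether an equally simple iteration can be fast.

**DitherLex.** We replace the update by

$$v(x)\ \leftarrow\ \frac{M+m}{2}+\tau\sin\Big(\frac{M-m}{2\tau}\Big),\tag{1}$$

and lower the amplitude $\tau$ on a fixed schedule. We call the added term a *dither* and the algorithm *DitherLex*. Section 3 gives its weighted form and three schedules.

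A *step* updates some set of non-terminals simultaneously from the current values. A *round* is any finite sequence of steps that updates every non-terminal at least once. A round consisting of one step is *synchronous*.

**Theorem 1.1** (Convergence of DitherLex)**.** *Let $0<\epsilon\le1/2$. From any extension with values in $[0,1]$, and for any order of updates, DitherLex returns $v$ with $\|v-v^*\|_\infty\le\epsilon$ after*

*(a) $\lceil6\pi L\rceil\lceil\log_2(1/\epsilon)\rceil$ rounds with Schedule A, hence at most $19n\lceil\log_2(1/\epsilon)\rceil$ rounds on uniformly weighted graphs;*

*(b) $O(r/\epsilon^2)$ rounds with Schedule B;*

*(c) $O\big(n\epsilon^{-2}\log^2(nW/\epsilon)\big)$ rounds with Schedule C.*

*The implied constants are absolute.*

A *local algorithm with $t$ rounds* is any rule whose output at $x$ is determined by $G$, $T$, $x$ and the labels within $t$ edges of $x$. Its memory, messages and computation are unrestricted. Synchronous DitherLex from a constant initial value is an example.

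**Theorem 1.2** (Lower bounds)**.** *The following hold for uniformly weighted graphs.*

*(a) On the $n$-vertex path with terminal endpoints, a local algorithm with error below $1/4$ needs at least $\lfloor(n-1)/2\rfloor$ rounds.*

*(b) For every integer $r\ge1$ and every $0<\epsilon\le1/400$, there is a tree with all vertices within distance $r$ of $T$ on which a local algorithm with error at most $\epsilon$ needs $\Omega(r/\epsilon^2)$ rounds.*

*(c) On the path, a synchronous iteration whose updates are monotone and leave linear functions unchanged needs $\Omega(n^2\log(1/\epsilon))$ rounds in the worst case. Proposition 7.2 gives the precise statement.*

Thus, on uniformly weighted graphs, Schedule A is optimal up to the factor $\log(1/\epsilon)$ and Schedule B is optimal up to a constant. Part (c) explains the unusual form of (1): a fast monotone update has to disturb some assignments that are already correct.

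The two theorems also determine how far the influence of a label reaches. Labels at distance more than $R\ge r$ from a vertex can change its value by $\Theta(\sqrt{r/R})$ in the worst case (Corollary 7.1).

**Idea of the proof.** IterLex does nothing on a stretch of constant slope $s$. Update (1) lowers such a stretch by $\tau$ per round if $s/\tau\equiv3\pi/2 \pmod{2\pi}$, and raises it by $\tau$ if $s/\tau\equiv\pi/2$. Every slope is within $2\pi\tau$ of a slope of each kind. On a path, changing the slopes by $O(\tau)$ changes the values by $O(\tau n)$. So within $O(\tau n)$ of $v^*$ there is one profile that sinks steadily and another that rises steadily. By monotonicity, translates of these profiles squeeze the iterates. The main work is to locate such profiles on an arbitrary graph, which we do in Lemma 5.6.

## 2. Properties of the Lex-Minimizer

### 2.1. Max-Min Gradient Averaging

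Write $y\sim x$ when $(x,y)\in E$. For $v:V\to\mathbb R$, the steepest ascent and descent at $x$ are

$$U_v(x)=\max_{y\sim x}\frac{v(y)-v(x)}{\ell(x,y)},\qquad D_v(x)=\max_{y\sim x}\frac{v(x)-v(y)}{\ell(x,y)}.$$

Inequalities between functions are pointwise. We need only the following facts about $v^*$.

**Theorem 2.1** ([KRSS15, Section 3])**.** *The Lex-Minimizer is the unique extension satisfying $U_v(x)=D_v(x)$ at every non-terminal $x$. Its values lie between the smallest and the largest label. For all real $p,q$, the Lex-Minimizer of the labels $pv_0+q$ is $pv^*+q$.*

### 2.2. Roofs

The following functions are used only in the analysis.

**Definition 2.2** (Roof)**.** *A roof is a function $g\ge v^*$ such that $D_g(x)\ge U_g(x)$ and $D_g(x)>0$ at every non-terminal $x$.*

**Lemma 2.3** (Removing small slopes)**.** *For every $\gamma>0$ there is a roof $h\le v^*+2\gamma r$ with $D_h\ge\gamma$ on $V-T$.*

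*Proof.* For a non-terminal $x$, put $S(x)=U_{v^*}(x)=D_{v^*}(x)$. Every edge at $x$ has absolute gradient at most $S(x)$ under $v^*$. Let $Z=\{x\notin T:S(x)<\gamma\}$. Set $h=v^*$ outside $Z$. For $x\in Z$, set

$$h(x)=\min_P\big(v^*(z)+\gamma\,\ell(P)\big),$$

where $P$ ranges over walks from $x$ to a vertex $z\notin Z$ whose other vertices lie in $Z$.

Each edge of such a walk has an endpoint in $Z$, so $|v^*(z)-v^*(x)|\le\gamma\ell(P)$. This gives $h\ge v^*$. Following a shortest path to $T$ until it first leaves $Z$ gives $h\le v^*+2\gamma r$.

Let $x\in Z$ and $y\sim x$. By definition, $h(x)\le h(y)+\gamma\ell(x,y)$. We also have $h(y)\le h(x)+\gamma\ell(x,y)$. For $y\in Z$ this holds by symmetry, and for $y\notin Z$ it follows from $h(y)=v^*(y)\le v^*(x)+\gamma\ell(x,y)$. So every edge touching $Z$ has absolute gradient at most $\gamma$ under $h$. The first edge of an optimal walk descends with gradient $\gamma$. Hence $D_h(x)=\gamma\ge U_h(x)$.

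Now let $x\notin Z$ be a non-terminal. Its edges into $Z$ have absolute gradient at most $\gamma\le S(x)$, and its other edges are unchanged. An edge attaining $D_{v^*}(x)\ge\gamma$ cannot end in $Z$. Hence $D_h(x)=S(x)\ge U_h(x)$. □

**Lemma 2.4** (A strictly concave roof)**.** *Let $0<a\le1$. There is a roof $g\le v^*+a/4$ with $D_g\ge a/(32r)$ on $V-T$ and the following property. If $x\sim y$ are non-terminals and $y$ attains the maximum defining $D_g(x)$, then*

$$\frac1{D_g(x)}-\frac1{D_g(y)}\ \ge\ \frac{a}{16}\,\ell(x,y).\tag{2}$$

*Proof.* Take $h$ from Lemma 2.3 with $\gamma=a/(16r)$, so that $0\le v^*\le h\le v^*+a/8\le9/8$. Let $\kappa=a/8$ and $\varphi(t)=t+\kappa t(2-t)$. On $[0,9/8]$ the function $\varphi$ is concave and satisfies

$$t\le\varphi(t)\le t+\kappa,\qquad \tfrac12\le\varphi'(t)\le\tfrac54.$$

Put $g=\varphi\circ h$. Then $v^*\le g\le v^*+a/4$.

Concavity gives $g(y)-g(x)\le\varphi'(h(x))\,(h(y)-h(x))$. At a non-terminal $x$ it follows that

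$$U_g(x)\le\varphi'(h(x))\,U_h(x)\le\varphi'(h(x))\,D_h(x)\le D_g(x).\tag{3}$$

So $g$ is a roof, and $D_g\ge\gamma/2$.

Let $x,y$ be as in the statement. Write $\ell=\ell(x,y)$ and $s=(h(x)-h(y))/\ell>0$. Let $p=\varphi'\big(\frac{h(x)+h(y)}2\big)$ and $q=\varphi'(h(y))$. Since $\varphi$ is quadratic, $D_g(x)=ps$ and $q-p=\kappa s\ell$. By (3) at $y$, we have $D_g(y)\ge qU_h(y)\ge qs$. Therefore

$$\frac1{D_g(x)}-\frac1{D_g(y)}\ge\frac{q-p}{pqs}=\frac{\kappa\ell}{pq}\ge\frac{\kappa\ell}2.\qquad\square$$

## 3. Dithered Iterative Algorithms

### 3.1. DitherLex for Uniformly Weighted Graphs

The algorithm runs in phases. The amplitude is constant within a phase and is halved between phases.

**Algorithm 1** DitherLex for Uniformly Weighted Graphs

```
1: v ← any extension with values in [0,1]
2: for j = 0, ..., ⌈log₂(1/ε)⌉ − 1 do
3:     τ ← 2^(−j) / (4π(n−1))
4:     repeat ⌈6π(n−1)⌉ times
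5:         for all x ∈ V − T do        ▷ simultaneously or in any order
6:             M ← max{v(y) : y ~ x};  m ← min{v(y) : y ~ x}
7:             v(x) ← (M + m)/2 + τ·sin((M − m)/(2τ))
8: return v
```

### 3.2. DitherLex for General Graphs

**Definition 3.1** (Gauge)**.** *A gauge of amplitude $\tau>0$ assigns to each edge $e$ a function $c_e:[0,\infty)\to[0,\infty)$ in one of two ways.*

- *The linear gauge has $c_e(\theta)=\sigma(\theta)\ell(e)$, where $\sigma(\theta)=\tau\theta$.*
- *The exponential gauge with parameters $\delta,\eta>0$ has $c_e(\theta)=\sigma(\theta)\ell(e)+\tau\theta$, where $\sigma(\theta)=\delta(\exp(\eta\theta)-1)$.*

In both cases $\sigma$ is an increasing bijection of $[0,\infty)$, and $c_e$ is continuous with $c_e(0)=0$ and $c_e(\theta)\ge\sigma(\theta)\ell(e)$. Since $\ell(e)\ge1$, we also have

$$c_e(\theta')-c_e(\theta)\ge\tau(\theta'-\theta)\qquad\text{for }\theta'\ge\theta.\tag{4}$$

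For $v:V\to\mathbb R$ and a non-terminal $x$, let

$$\mathrm{lo}_\theta[v](x)=\max_{y\sim x}\big(v(y)-c_{xy}(\theta)\big),\qquad \mathrm{hi}_\theta[v](x)=\min_{y\sim x}\big(v(y)+c_{xy}(\theta)\big).$$

We omit $v$ and $x$ when they are clear. The difference $\mathrm{lo}_\theta-\mathrm{hi}_\theta$ is continuous and strictly decreasing in $\theta$. It is nonnegative at $0$ and tends to $-\infty$, so it has a unique zero $\theta_v(x)$.

**Definition 3.2** (Dithered update function)**.** *For a non-terminal $x$,*

$$F(v)(x)=\mathrm{lo}_\theta[v](x)+\tau\sin\theta,\qquad\text{where }\theta=\theta_v(x).$$

For the linear gauge there is a closed form. Let $y,z$ be neighbors of $x$, possibly equal, that maximize

$$s=\frac{v(y)-v(z)}{\ell(x,y)+\ell(x,z)}.$$

Then $\mathrm{lo}_\theta\le\mathrm{hi}_\theta$ exactly when $\tau\theta\ge s$. Hence $\theta_v(x)=s/\tau$, and

$$F(v)(x)=\frac{\ell(x,z)v(y)+\ell(x,y)v(z)}{\ell(x,y)+\ell(x,z)}+\tau\sin\frac s\tau.$$

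The first term is the weighted update of [Shi15, Definition 6.4]. On a uniformly weighted graph the formula is (1).

**Algorithm 2** DitherLex for General Graphs

```
1: v ← any extension with values in [0,1]
2: for j = 0, ..., ⌈log₂(1/ε)⌉ − 1 do
3:     a ← 2^(−j)                      ▷ a bound on the current error
4:     select the gauge that the schedule assigns to a
5:     perform ⌈3a/(2τ)⌉ rounds of the update v(x) ← F(v)(x)
6: return v
```

The schedules are as follows, with $\Lambda=\ln(64r/a)$. The constants are not optimized.

| Schedule | Gauge | Parameters | $3a/(2\tau)$ |
|---|---|---|---|
| A | linear | $\tau=a/(4\pi L)$ | $6\pi L$ |
| B | linear | $\tau=2^{-14}a^3/r$ | $3\cdot2^{13}\,r/a^2$ |
| C | exponential | $\delta=\dfrac a{32r},\ \ \eta=\dfrac{a^2}{2^{12}\Lambda},\ \ \tau=\dfrac{a\eta}{16n\Lambda}$ | $3\cdot2^{15}\,n\Lambda^2/a^2$ |

Algorithm 1 is Schedule A with $L=n-1$.

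## 4. Related Work

### 4.1. Convergence of IterLex

Max-min averaging appears in the work of Lazarus et al. on Richman games [LLP⁺99] and in Oberman's scheme for the infinity Laplacian [Obe05]. Convergence on weighted graphs is proved in [Shi15], and for a damped variant in [BHNS19].

The closest earlier result is due to Amir, Nazarov and Peres [ANP25]. On uniformly weighted graphs they show that $O(n^2\log(n/\epsilon))$ round-robin sweeps suffice. They also show that the path requires $\Omega(n^3)$ single-vertex updates, in whatever order these are made. Algorithm 1 makes $O(n^2\log(1/\epsilon))$ single-vertex updates. Rates for $p$-harmonic relaxation with finite $p$ appear in [GPZ25], and graph-dependent bounds without terminals appear in [Gan26].

### 4.2. Other Algorithms

Kyng, Rao, Sachdeva and Spielman [KRSS15] compute $v^*$ exactly in expected time $O(n(|E|+n\log n))$, using global shortest-path computations. On uniformly weighted graphs, Schedule A uses $O(n|E|\log(1/\epsilon))$ operations and Schedule B uses $O(r|E|/\epsilon^2)$, counting a sine as one operation. The second bound is far below $n|E|$ when $r\ll\epsilon^2n$. This is the case at fixed accuracy on large square or cubic grids. For grids, Oberman [Obe13] proposed a semi-implicit method that solves a global linear system in each step.

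Linear averaging is usually accelerated by momentum or over-relaxation, both of which give up monotonicity. For the related problem of distributed averaging, Olshevsky and Tsitsiklis [OT10] proved a quadratic lower bound for smooth, time-invariant rules that store one number per vertex.

### 4.3. Earlier Ideas Used Here

Arguing from monotonicity of the update follows [Shi15] and its predecessors. Lemma 2.3 is a graph version of a device from [Jen93, CGW07, PSSW09]. The concave change of variable in Lemma 2.4 goes back to Jensen [Jen93], and related discrete perturbations appear in [AS12, BCR23]. Following steepest edges to a terminal is a standard argument [LLP⁺99, KRSS15, ANP25]. The functions $\mathrm{lo}$ and $\mathrm{hi}$ are one-step forms of the McShane–Whitney envelopes used in [KRSS15]. Forcing progress by a deliberate error that is then scaled down recalls Bertsekas's auction algorithm [Ber88].

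To our knowledge, the dithered update, its error bounds and the sharp locality bound are new.

## 5. Convergence of DitherLex (to High Accuracy)

Fix a gauge of either kind, with amplitude $\tau$.

### 5.1. Monotonicity

**Lemma 5.1** (Sandwich)**.** *For every $v:V\to\mathbb R$, every non-terminal $x$ and every $\theta\ge0$,*

$$\min(\mathrm{lo}_\theta,\mathrm{hi}_\theta)+\tau\sin\theta\ \le\ F(v)(x)\ \le\ \max(\mathrm{lo}_\theta,\mathrm{hi}_\theta)+\tau\sin\theta.$$

*Proof.* The sine is $1$-Lipschitz. By (4), the function $\mathrm{lo}_\theta+\tau\sin\theta$ is therefore non-increasing in $\theta$, and $\mathrm{hi}_\theta+\tau\sin\theta$ is non-decreasing. Both equal $F(v)(x)$ at $\theta_v(x)$, so $F(v)(x)$ lies between them for every $\theta$. □

**Lemma 5.2** (Monotonicity of the dithered update)**.** *If $v\le\hat v$ on $V$, then $F(v)\le F(\hat v)$ on $V-T$. Moreover, $F(v+b)=F(v)+b$ for every constant $b$.*

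*Proof.* Apply Lemma 5.1 to $v$ with $\theta=\theta_{\hat v}(x)$. Since $\mathrm{lo}_\theta$ and $\mathrm{hi}_\theta$ are monotone in $v$,

$$F(v)(x)\le\max\big(\mathrm{lo}_\theta[\hat v](x),\mathrm{hi}_\theta[\hat v](x)\big)+\tau\sin\theta=F(\hat v)(x).$$

Adding a constant to $v$ shifts $\mathrm{lo}$ and $\mathrm{hi}$ by that constant and leaves $\theta_v(x)$ unchanged. □

### 5.2. Bounding Errors

We show that an extension which $F$ moves by less than $\tau$ must be close to $v^*$.

**Definition 5.3** (Accurate gauge)**.** *The gauge is $a$-accurate if, for all labels in $[0,1]$, every extension $w$ with $|F(w)-w|<\tau$ on $V-T$ satisfies $\|w-v^*\|_\infty\le a/2$.*

**Definition 5.4** (Climbing)**.** *A ladder is a set $\Theta=\{\theta_0+2\pi k:k=0,1,2,\dots\}$ with $0<\theta_0\le2\pi$. A function $w$ climbs $\Theta$ if the following holds for every non-terminal $x$ and every $\theta\in\Theta$:*

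$$w(x)-w(z)\ge c_{xz}(\theta)\text{ for some }z\sim x\quad\Longrightarrow\quad w(y)-w(x)\ge c_{xy}(\theta)\text{ for some }y\sim x.$$

**Lemma 5.5.** *If $|F(w)-w|<\tau$ on $V-T$, then each of $w$ and $1-w$ climbs a ladder.*

*Proof.* Let $\theta=3\pi/2+2\pi k$. By Lemma 5.1,

$$w(x)-\tau<F(w)(x)\le\max(\mathrm{lo}_\theta,\mathrm{hi}_\theta)-\tau.$$

So $\mathrm{hi}_\theta\le w(x)$ implies $\mathrm{lo}_\theta>w(x)$. This gives the required implication for $w$.

Let $\theta=\pi/2+2\pi k$. In the same way, $\min(\mathrm{lo}_\theta,\mathrm{hi}_\theta)<w(x)$. So $\mathrm{lo}_\theta\ge w(x)$ implies $\mathrm{hi}_\theta<w(x)$. This gives the required implication for $1-w$. □

The function $1-w$ extends the labels $1-v_0$, whose Lex-Minimizer is $1-v^*$. To prove that a gauge is $a$-accurate, it therefore suffices to show the following for all labels in $[0,1]$:

$$\text{every extension }w\text{ that climbs a ladder satisfies }w\le v^*+a/2.\tag{5}$$

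The next lemma is the central estimate. An ascent of $w$ at some rung of the ladder can be continued at that same rung. As a result, the discrepancy in slope does not build up along a path, and each edge costs at most one rung.

**Lemma 5.6** (Comparison along a path)**.** *Let $w$ be an extension that climbs a ladder $\Theta$, let $g$ be a roof, and let $x_0\notin T$. There are a simple path $x_0,\dots,x_p$ whose only terminal is $x_p$, and a set $J\subseteq\{0,\dots,p-1\}$, with the following properties. Write $e_i=(x_i,x_{i+1})$, $\ell_i=\ell(e_i)$ and $s_i=D_g(x_i)$.*

*(i) If $i\in J$, then $g(x_i)-g(x_{i+1})=s_i\ell_i$.*

*(ii) If $i<j$ both lie in $J$, then $s_i\le D_g(x_{i+1})\le s_j$.*

*(iii) We have*

$$w(x_0)-g(x_0)\le\sum_{i\in J}\Big(c_{e_i}\big(\sigma^{-1}(s_i)+2\pi\big)-s_i\ell_i\Big).\tag{6}$$

*Proof.* For a non-terminal $x$, let $\vartheta(x)$ be the largest $\theta\in\Theta$ such that $w(x)-w(z)\ge c_{xz}(\theta)$ for some $z\sim x$. If there is none, let $\vartheta(x)=0$. Put

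$$q(x)=\sigma(\vartheta(x)),\qquad \rho(x)=\max\{q(x),D_g(x)\}.$$

Call $x$ an *up vertex* if $q(x)>D_g(x)$, and a *down vertex* otherwise. We assign a successor $y$ to each non-terminal $x$.

*Up vertices.* Here $q(x)>0$, so $\vartheta(x)\in\Theta$. Since $w$ climbs $\Theta$, we can choose $y\sim x$ with

$$w(y)-w(x)\ge c_{xy}(\vartheta(x))\ge q(x)\,\ell(x,y)>D_g(x)\,\ell(x,y)\ge g(y)-g(x).$$

The last inequality uses $D_g\ge U_g$. Thus both $w$ and $w-g$ strictly increase from $x$ to $y$. If $y\notin T$, the edge back to $x$ shows that $\vartheta(y)\ge\vartheta(x)$. Hence $\rho(y)\ge q(x)=\rho(x)$.

*Down vertices.* Let $s=D_g(x)$, and choose $y$ attaining this maximum. Then $g$ strictly decreases from $x$ to $y$. If $y\notin T$, then

$$\rho(y)\ge D_g(y)\ge U_g(y)\ge s=\rho(x).\tag{7}$$

In particular, if $\rho(y)=\rho(x)$, then $D_g(y)=\rho(y)$, and $y$ is again a down vertex.

Let $\theta'$ be the least element of $\Theta$ greater than $\vartheta(x)$. Since $q(x)\le s$, we have $\theta'\le\vartheta(x)+2\pi\le\sigma^{-1}(s)+2\pi$. The definition of $\vartheta(x)$ gives $w(x)-w(y)<c_{xy}(\theta')$. Consequently,

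$$(w-g)(x)-(w-g)(y)\le c_{xy}\big(\sigma^{-1}(s)+2\pi\big)-s\,\ell(x,y).\tag{8}$$

*The path.* Follow successors from $x_0$, stopping if a terminal is reached. The value of $\rho$ never decreases, so it would be constant on any cycle of successors. If such a cycle contained a down vertex, all its vertices would be down vertices, and $g$ would strictly decrease around it. If it contained none, $w$ would strictly increase around it. Both are impossible, so we obtain a simple path ending at a terminal.

Let $J$ index the down vertices of the path. Property (i) holds by construction. For (ii), combine (7) with $D_g(x_{i+1})\le\rho(x_{i+1})\le\rho(x_j)=s_j$. For (iii), sum (8) over $J$. The remaining steps increase $w-g$, and $(w-g)(x_p)\le0$ because $w=v^*\le g$ on $T$. □

**Corollary 5.7** (Error bound)**.** *For the linear gauge, an extension $w$ with $|F(w)-w|<\tau$ on $V-T$ satisfies $\|w-v^*\|_\infty\le2\pi\tau L$. In particular, the gauge of Schedule A is $a$-accurate.*

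*Proof.* We verify (5) with $a=4\pi\tau L$. For the linear gauge, the $i$-th term of (6) equals $2\pi\tau\ell_i$, so the sum is at most $2\pi\tau L$. Taking the roof of Lemma 2.3 gives $w\le v^*+2\gamma r+2\pi\tau L$. Let $\gamma\to0$. □

The factor in this bound is linear in $L$. For the undithered update, a parabola on the path shows that the error can be of order $n^2$ times the residual.

### 5.3. Proof of Convergence

We first construct profiles that move at a constant speed.

**Lemma 5.8** (Steady profiles)**.** *For every $\beta\in(-\tau,\tau)$ there is an extension $w_\beta$ with $F(w_\beta)=w_\beta-\beta$ on $V-T$.*

*Proof.* Let $d_\theta(x)$ be the distance from $x$ to $T$ when each edge $e$ has length $c_e(\theta)$. Put $w^+=1+d_{3\pi/2}$ and $w^-=-d_{\pi/2}$. The shortest-path equations give, on $V-T$,

$$\mathrm{lo}_{3\pi/2}[w^+]\le w^+=\mathrm{hi}_{3\pi/2}[w^+],\qquad \mathrm{lo}_{\pi/2}[w^-]=w^-\le\mathrm{hi}_{\pi/2}[w^-].$$

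By Lemma 5.1, $F(w^+)\le w^+-\tau$ and $F(w^-)\ge w^-+\tau$.

Let $K$ be the set of extensions $w$ with $w^-\le w\le w^+$. Since the labels lie in $[0,1]$, this set is a nonempty product of compact intervals, and hence a complete lattice. Consider the map that replaces $w$ by $F(w)+\beta$ on $V-T$ and keeps the labels. By Lemma 5.2 and the two inequalities above, it is monotone and sends $K$ into $K$. A monotone self-map of a complete lattice has a fixed point [Tar55]. □

**Theorem 5.9** (A phase halves the error)**.** *Suppose the gauge is $a$-accurate and $v$ is an extension with $\|v-v^*\|_\infty\le a$. After any $t\ge3a/(2\tau)$ rounds, the resulting extension $v'$ satisfies $\|v'-v^*\|_\infty\le a/2$.*

*Proof.* Fix $\beta\in(0,\tau)$ and let $w=w_\beta$. Accuracy gives $\|w-v^*\|_\infty\le a/2$, so initially $v\le w+3a/2$.

Suppose the current assignment is at most $w+\Delta$ at the start of a round, where $\Delta\ge0$. While this bound holds, an update at $x$ writes a value of at most

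$$F(w+\Delta)(x)=w(x)+\Delta-\beta.$$

So the bound holds throughout the round. When the round ends, every non-terminal holds such an updated value, and every terminal agrees with $w$. The assignment is then at most $w+\max(\Delta-\beta,0)$.

After $t$ rounds we have

$$v'\le w+\max(3a/2-\beta t,0)\le v^*+a/2+\max(3a/2-\beta t,0).$$

The iterates do not depend on $\beta$. Letting $\beta\uparrow\tau$ gives $v'\le v^*+a/2$. The same argument with $w_{-\beta}$ and all inequalities reversed gives $v'\ge v^*-a/2$. □

*Proof of Theorem 1.1(a).* The initial error is at most $1$. By Corollary 5.7 and Theorem 5.9, the error after $j$ phases is at most $2^{-j}$. Each phase has $\lceil6\pi L\rceil$ rounds. For $L=n-1$ this is at most $19n$. □

**Remark 5.10** (Finite precision)**.** Suppose each update is computed with an arbitrary error of at most $\tau/2$. The proof of Theorem 5.9 applies with $\beta\in(\tau/2,\tau)$ and with progress $\beta-\tau/2$ per round. Doubling the length of each phase therefore preserves its conclusion. For the exponential gauge, it suffices to bisect on $\theta$ until $|\mathrm{lo}_\theta-\mathrm{hi}_\theta|\le\tau/2$, because Lemma 5.1 then brackets the update.

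## 6. Convergence of DitherLex (on Large Graphs and for Arbitrary Lengths)

For Schedules B and C we apply Lemma 5.6 to the strictly concave roof. Its slope grows at every descending step, and this limits how far the comparison path can descend.

### 6.1. Bounding the Descent

**Lemma 6.1.** *Let $0<a\le1$ and $\Lambda=\ln(64r/a)$. If Lemma 5.6 is applied to the roof of Lemma 2.4, then $a/(32r)\le s_i\le5/4$ for all $i\in J$, and*

$$\sum_{i\in J}\ell_i\le\frac{576\,r}{a^2},\qquad\sum_{i\in J}s_i\ell_i\le\frac{17\Lambda}a.$$

*Proof.* We may assume $J\ne\emptyset$. Put $\delta=a/(32r)$. Since $0\le g\le5/4$, property (i) gives $s_i\ell_i\le5/4$ for $i\in J$. Together with $s_i\ge\delta$ and $\ell_i\ge1$, this gives $s_i\le5/4$ and $\ell_i\le5/(4\delta)$.

Let $i<j$ be consecutive elements of $J$. Then $x_{i+1}$ is a non-terminal, and (2) and property (ii) give

$$\frac a{16}\,\ell_i\le\frac1{s_i}-\frac1{s_j}.\tag{9}$$

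Summing (9), and treating the last element of $J$ separately, we get

$$\sum_{i\in J}\ell_i\le\frac{16}{a\delta}+\frac5{4\delta}\le\frac{18}{a\delta}=\frac{576\,r}{a^2}.$$

Multiplying (9) by $s_i$ gives $\frac a{16}s_i\ell_i\le1-s_i/s_j\le\ln(s_j/s_i)$. This also telescopes. Since $\Lambda>4$,

$$\sum_{i\in J}s_i\ell_i\le\frac{16}a\ln\frac5{4\delta}+\frac54\le\frac{17\Lambda}a.\qquad\square$$

### 6.2. Proof of Convergence

**Lemma 6.2.** *For $0<a\le1$, the gauges of Schedules B and C are $a$-accurate.*

*Proof.* We verify (5). The roof of Lemma 2.4 is at most $v^*+a/4$, so it suffices to bound the sum in (6) by $a/4$.

For Schedule B, Lemma 6.1 shows that the sum is

$$2\pi\tau\sum_{i\in J}\ell_i\le\frac{2\pi\cdot576}{2^{14}}\,a<\frac a4.$$

For Schedule C we have $\sigma^{-1}(s)=\eta^{-1}\ln(1+s/\delta)$, and the $i$-th term of (6) equals

$$\big(\exp(2\pi\eta)-1\big)(s_i+\delta)\,\ell_i+\tau\Big(\frac{\ln(1+s_i/\delta)}\eta+2\pi\Big).$$

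Here $2\pi\eta\le1$, so $\exp(2\pi\eta)-1\le4\pi\eta$. Also $\delta\le s_i$ and $1+s_i/\delta\le1+40r/a\le64r/a$. The term is therefore at most $8\pi\eta\,s_i\ell_i+2\tau\Lambda/\eta$.

The path is simple, so $|J|\le n$. By Lemma 6.1, the sum is at most

$$\frac{136\pi\eta\Lambda}a+\frac{2n\tau\Lambda}\eta=\frac{136\pi}{2^{12}}\,a+\frac a8<\frac a4.\qquad\square$$

*Proof of Theorem 1.1(b) and (c).* By Lemma 6.2 and Theorem 5.9, the error after $j$ phases is at most $2^{-j}$. Every phase has $a=2^{-j}>\epsilon$, so the sum of $a^{-2}$ over all phases is at most $4/(3\epsilon^2)$. Summing the phase lengths in the table gives $O(r/\epsilon^2)$ rounds for Schedule B, and $O(n\epsilon^{-2}\ln^2(64r/\epsilon))$ rounds for Schedule C. In the latter, take $r=(n-1)W$. □

**Remark 6.3.** Weighted IterLex admits no bound like (c). Take a path with edge lengths $W,1,W$, label both ends $0$, and start both inner vertices at $1$. Each synchronous round multiplies their values by $W/(W+1)$, so halving the error takes $\Omega(W)$ rounds.

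## 7. Lower Bounds

All graphs in this section are uniformly weighted.

### 7.1. Local Algorithms

*Proof of Theorem 1.2(a).* Number the vertices $0,\dots,n-1$, and compare the endpoint labels $(0,0)$ and $(0,1)$. At $x=\lceil(n-1)/2\rceil$ the two Lex-Minimizers differ by at least $1/2$. An algorithm with fewer than $\lfloor(n-1)/2\rfloor$ rounds gives the same output at $x$ in both cases. □

*Proof of Theorem 1.2(b).* Let $N=\lfloor1/(200\epsilon)\rfloor\ge2$, $H=N^2$ and $\omega=\pi/(2N)$.

*The tree.* For a sequence $\xi\in\{\pm1\}^k$, write $j_i=\xi_1+\dots+\xi_i$, with $j_0=0$. The nodes are the sequences with $0\le k\le H$ and $|j_i|<N$ for all $i<k$. The root is the empty sequence. A node is *inner* if $k<H$ and $|j_k|<N$, and it is then joined to its two children $(\xi,\pm1)$. All other nodes are terminals. We also attach one pendant terminal to each inner node.

*Two functions.* Let $s_i=1+i/H$. At a node $\xi$ of depth $k$, put

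$$u(\xi)=\sum_{i=1}^k\xi_is_i,\qquad b(\xi)=\tfrac13(\cos\omega)^{H-k}\cos(j_k\omega).$$

At the pendant terminal of $\xi$, put $u=u(\xi)$ and $b=0$. Summation by parts gives $u(\xi)=s_kj_k-H^{-1}\sum_{i<k}j_i$, so $|u|\le3N$. Also $0\le b\le1/3$.

We claim that, for $\lambda\in\{0,1\}$, the function $u+\lambda b$ is the Lex-Minimizer of its own terminal values. Let $\xi$ be an inner node of depth $k$, and write $j=j_k$. The addition formula for the cosine gives

$$b(\xi,\pm1)-b(\xi)=\pm d(k,j),\qquad d(k,j)=-\tfrac13(\cos\omega)^{H-k-1}\sin\omega\,\sin(j\omega).$$

So the values at the two children differ from the value at $\xi$ by $\pm S(\xi)$, where

$$S(\xi)=s_{k+1}+\lambda d(k,j)\ge2/3.$$

The absolute difference across the pendant edge is at most $1/3$.

If $\xi$ has a parent $\xi'$, the absolute difference across that edge is $S(\xi')$. Write $j'=j_{k-1}$. The addition formula for the sine gives $|\sin(j\omega)-\cos\omega\sin(j'\omega)|\le\sin\omega$. Therefore

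$$|d(k,j)-d(k-1,j')|\le\frac{\omega^2}3=\frac{\pi^2}{12H}<\frac1H=s_{k+1}-s_k,$$

and so $S(\xi')\le S(\xi)$. The steepest ascent and descent at $\xi$ thus both equal $S(\xi)$. The claim follows from Theorem 2.1.

*The gap at the root.* The function $b$ vanishes at pendant terminals and at nodes with $|j_k|=N$. Hence the two labelings differ only at nodes of depth $H$. At the root, the two Lex-Minimizers differ by

$$\tfrac13(\cos\omega)^{N^2}\ge\tfrac13\cos^4(\pi/4)=\tfrac1{12}.$$

Here we used $\omega\le\pi/4$ and the fact that $\omega^{-2}\ln\cos\omega$ is decreasing on $(0,\pi/2)$. The map $z\mapsto(z+3N)/(7N)$ sends both labelings into $[0,1]$. After applying it, the gap at the root is at least $1/(84N)>2\epsilon$.

*Subdivision.* Replace each edge by a path of $q=\lceil r/2\rceil$ unit edges, and interpolate both functions linearly. The condition $U=D$ still holds at all non-terminals. Every vertex is now within distance $2q-1\le r$ of a terminal, and the labels that differ are at distance $qH$ from the root.

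An algorithm with fewer than $qH$ rounds gives the same output at the root for both labelings, so it errs by more than $\epsilon$ on one of them. Finally, $qH\ge r/(2\cdot400^2\epsilon^2)$. □

**Corollary 7.1** (Influence of distant labels)**.** *Let $R\ge r\ge1$ be integers, and suppose every vertex is within distance $r$ of $T$. If two labelings with values in $[0,1]$ agree within distance $R$ of $x$, their Lex-Minimizers differ at $x$ by $O(\sqrt{r/R})$. For all such $R$ and $r$, this order is attained on a tree.*

*Proof.* The upper bound is trivial if $R/r$ is bounded by a constant. Otherwise, choose $\epsilon=O(\sqrt{r/R})$ so that Schedule B uses at most $R$ rounds. Run it synchronously on both labelings from the initial value $0$. The two outputs at $x$ coincide, so the Lex-Minimizers differ there by at most $2\epsilon$.

For the lower bound, use the tree above with the least $N\ge2$ such that $qN^2>R$. The gap at its root is at least $1/(84N)=\Omega(\sqrt{r/R})$. □

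### 7.2. Monotone Iterations without Dither

**Proposition 7.2.** *Consider the path $0,\dots,n-1$, with $n\ge4$ and both endpoints labeled $0$. Suppose round $t$ simultaneously sets*

$$v(x)\leftarrow f_{t,x}\big(v(x-1),v(x),v(x+1)\big)$$

*at every non-terminal $x$. Suppose each $f_{t,x}$ is non-decreasing in each argument and satisfies $f_{t,x}\big(p,\frac{p+q}2,q\big)=\frac{p+q}2$ for all $p,q$. Starting from $\psi(x)=\sin\frac{\pi x}{n-1}$, reaching error $\epsilon\le1/2$ takes $\Omega(n^2\log(1/\epsilon))$ rounds.*

*Proof.* Let $\lambda=\cos\frac\pi{n-1}\ge\frac12$, so that $\frac12\big(\psi(x-1)+\psi(x+1)\big)=\lambda\psi(x)\le\psi(x)$. Suppose $v\ge\alpha\psi$ with $\alpha\ge0$. By monotonicity, the new value at $x$ is at least

$$f_{t,x}\big(\alpha\psi(x-1),\ \alpha\lambda\psi(x),\ \alpha\psi(x+1)\big)=\alpha\lambda\psi(x).$$

Hence $v\ge\lambda^t\psi$ after $t$ rounds. The claim follows because $v^*=0$, $\max\psi\ge\sqrt3/2$ and $-\ln\lambda=O(n^{-2})$. □

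This proves Theorem 1.2(c).

## 8. Future Directions

### 8.1. High Accuracy for Arbitrary Lengths

Schedule A is logarithmic in $1/\epsilon$ but can be linear in $W$. Schedule C is polylogarithmic in $W$ but polynomial in $1/\epsilon$. We do not know whether an iteration storing a few numbers per vertex can achieve $n\cdot\mathrm{polylog}(nW/\epsilon)$ rounds.

### 8.2. Other Max-Min Iterations

Similar averaging steps occur in $\ell_\infty$ matrix balancing and in the dynamics of bargaining networks. In those problems the steepest edges may form cycles, so the proof of Lemma 5.6 does not apply as it stands. It would be interesting to know whether dithering accelerates them too.
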